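\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\CX}{\mathcal{X}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\E}{E}

\title{Learning from Synthetic Data: A Short Proof via Constrained ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When each classifier labels an $\alpha$ fraction of its successor's new training data, empirical risk minimization (ERM) can repeat a mistake forever. Amin, Bie, Kong, Syed and Vassilvitskii proved that every class of VC dimension $d$ is nevertheless learnable, with error $\tilde O(\sqrt{d/((1-\alpha)nt)})$ after $t$ rounds of $n$ examples. Their proof, like the later ones, divides time into epochs and holds the model fixed within each.

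We give a proof of less than a page that has no epochs and cites only Sauer's lemma. The learner runs ERM on all the data, subject to fitting every label that contradicted the model in use when it arrived. It is proper, deterministic and has no parameters, and the proof gives the faster rate $\tilde O(d/((1-\alpha)nt))$.
\end{abstract}

\section{Introduction}

Models now produce part of the data on which later models are trained, and that data rarely records where it came from. \citet{amin2026} study this loop in the PAC setting. In each round the learner receives $n$ fresh examples. Each is labeled by the learner's previous model with probability $\alpha$, and by the true concept otherwise. They show that repeated ERM can stall when $\alpha>1/2$. Their main result (Theorem~7 in the arXiv version) is that for every class of VC dimension $d$, some other algorithm outputs models $f_t$ whose loss in every round satisfies
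\begin{equation}\label{eq:goal}
\E[L(f_t)] \le \tilde O\left(\sqrt{\tfrac{d}{(1-\alpha)nt}}\right).
\end{equation}

The difficulty is that the label noise depends on the learner's own past. Existing proofs restore independence by freezing the model for long stretches, and must then decide when to update it and track the error from one update to the next. We show that this can be skipped, for three reasons.

\begin{itemize}\itemsep=0in
\item {\bf Corrections.} A label that contradicts the previous model is certainly true.
\item {\bf Tests.} A hypothesis can gain on the true concept only at an example where it shares a mistake with the previous model. Each such example refutes it with probability $1-\alpha$, whatever happened earlier.
\item {\bf Independent inputs.} Only the labels are affected by the loop. The inputs stay i.i.d., so the classical double sampling argument still applies.
\end{itemize}

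\subsection{Our Contributions}

\paragraph{A short proof.}
We analyze ERM constrained to fit all corrections. The effect of contamination is captured by one estimate: a fixed labeling of the sample with $k$ mistakes is selected with probability at most $\alpha^{k/2}$ (Lemma~\ref{lem:key}). Inserting this into the textbook proof for clean data gives error $\tilde O(d/((1-\alpha)nt))$ (Theorem~\ref{thm:main}), which implies~\eqref{eq:goal}. The proof needs no schedule, no reduction to another learning problem, and no Chernoff or Bernstein inequality. The learner needs to know neither $\alpha$ nor $d$.

\paragraph{No hidden logarithms.}
A brief supplement, which uses the classical uniform convergence theorem, shows that the same learner satisfies~\eqref{eq:goal} with $O$ in place of $\tilde O$ (Theorem~\ref{thm:nolog}). The result is therefore recovered under any reading of $\tilde O$.

\subsection{Related work}

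The degradation of models trained on their own output is known as model collapse \citep{shumailov2024}. We discuss only the work on classification that is closest to ours.

\paragraph{Recursive PAC learning.}
\citet{amin2026} prove~\eqref{eq:goal} using epochs whose lengths depend on $\alpha$ and $d$. In each epoch they reduce to learning from positive and unlabeled examples (PU learning), cite a sample complexity theorem for that problem, and use a Chernoff bound to show that enough positive examples arrive. The observation that corrections are true labels is taken from their paper.

Faster rates are already known, and we claim no new rate. \citet{nowicki2026} obtain the minimax rate $\Theta(\min\{1,d/(n+(1-\alpha)nt)\})$ for unknown $\alpha$, with a doubling schedule set by an initial wait for corrections. (We rely on the account of that work given by \citealp{wang2026}.) \citet{wang2026} prove sharp bounds for varying contamination and noisy synthetic labels, using stages and majority votes of three fits. Their Section~4.1 contains a lighter argument, which loses a logarithm in the present setting. It freezes the model, debiases the labels using the known rates, builds a finite cover on part of the data by a relative VC bound, applies Bernstein's inequality on the rest, and repeats at successively finer accuracies. Our contribution is a direct analysis of the adaptive process, which makes these steps unnecessary.

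\paragraph{Origins of the algorithm and proof.}
If the deployed model never changes, our rule is essentially the PU rule of \citet{liu2002}, applied to disagreements with that model; see also \citet{mansouri2025}. This is the rule that \citet{amin2026} call once per epoch. We use none of the guarantees proved for it. Keeping only the hypotheses that fit the certainly true labels is also the idea of the reliable version space of \citet{dmitriev2025}, in an online model with adversarial replay. The double sampling argument is that of \citet{vapnik1971} and \citet{blumer1989}.

\section{PAC Learning}

\subsection{Setup}

Let $F\subseteq\{0,1\}^{\CX}$ have VC dimension $d\ge1$, let $D$ be a distribution on $\CX$, and let $f^*\in F$ be the true concept. A hypothesis $f$ makes a \emph{mistake} at $x$ if $f(x)\ne f^*(x)$, and its loss is $L(f)=\Pr_{x\sim D}[f(x)\neq f^*(x)]$. Mistakes always refer to $f^*$, not to the observed labels, and are counted with multiplicity. We make the usual measurability assumptions.

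In each round $t=0,1,2,\ldots$ the learner receives $n$ examples and then outputs a hypothesis $f_t$. Number the examples $(x_1,y_1),(x_2,y_2),\ldots$ in order of arrival. The inputs $x_i\sim D$ and hidden coins $b_i\sim\mathrm{Bernoulli}(\alpha)$ are all independent, and
\[
y_i=\begin{cases} g_i(x_i)&\text{if } b_i=1,\\ f^*(x_i)&\text{if } b_i=0,\end{cases}
\]
where $g_i=f_{s-1}$ if example $i$ arrives in round $s\ge1$. Round $0$ is uncontaminated, which we express by setting $g_i=f^*$ for $i\le n$. The learner knows the examples so far and its own earlier outputs. This is the model of \citet[Algorithm~1]{amin2026}.

\paragraph{Problem Statement.}
We seek a single algorithm that satisfies~\eqref{eq:goal} in all rounds, for every $D$ and $f^*$. We assume $\alpha<1$, since the bound is vacuous otherwise. Throughout, $m=n(t+1)$ is the number of examples received by the end of round $t$.

\subsection{Constrained ERM}

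\begin{theorem}\label{thm:main}
For every $\alpha\in[0,1)$, $n\geq 1$ and $t\ge0$, the output $f_t\in F$ of Algorithm~\ref{alg:cerm} satisfies
\[
\E[L(f_t)]\le \frac{4d\,\ln(e+2em/d)}{(1-\alpha)\,m}.
\]
\end{theorem}

Since $L\le1$ and $\min\{1,a\}\le\sqrt a$, this implies~\eqref{eq:goal}. The only outside result in the proof is the following count.

\begin{lemma}[\citealp{sauer1972}]\label{lem:sauer}
On any sequence of $s\ge0$ points, $F$ induces at most $\sum_{j=0}^{d}\binom sj\le(e+es/d)^d$ labelings.
\end{lemma}

\paragraph{Algorithm.}
Call example $i$ a \emph{correction} if $y_i\ne g_i(x_i)$. The learner can recognize corrections, because there are none in round $0$ and afterwards it knows $g_i$.

\begin{algorithm2e}[!ht]
\caption{Constrained ERM in round $t$\label{alg:cerm}}
\DontPrintSemicolon
\KwIn{Class $F$, examples $(x_1,y_1),\ldots,(x_m,y_m)$, earlier outputs $f_0,\ldots,f_{t-1}$.}
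$F_t\gets\{f\in F: f(x_i)=y_i \text{ for every correction } i\le m\}$\;
$f_t\gets\arg\min_{f\in F_t}\,|\{i\le m: f(x_i)\ne y_i\}|$\;
\end{algorithm2e}

A correction must have been labeled by $f^*$, so $f^*\in F_t$ and a minimizer exists. Ties are broken by any fixed rule. Once the inputs are fixed, $g_i$ is then a function of $b_1,\ldots,b_{i-1}$.

On clean data, ERM never selects a hypothesis that makes a mistake on the sample. Algorithm~\ref{alg:cerm} may do so, but each mistake costs a factor of $\sqrt\alpha$ in probability. (We read $0^0$ as $1$.)

\begin{lemma}\label{lem:key}
Fix the inputs $x_1,\ldots,x_m$ and a hypothesis $f$ that makes $k$ mistakes on them. The probability, over the coins, that $f_t$ agrees with $f$ on all these inputs is at most $\alpha^{k/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Generate the inputs as follows. Draw a sequence $Z$ of $2m$ independent points from $D$, grouped into $m$ pairs, and independently for each $i$ let $x_i$ be a uniformly random member of the $i$th pair. Let $K(f)$ be the number of mistakes of $f$ on $Z$. The $m$ unused points have distribution $D$ and are independent of $f_t$, so
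\[
m\E[L(f_t)]\le\E[K(f_t)].
\]
Put $\rho=(1+\sqrt\alpha)/2$. Condition on $Z$ and fix $f\in F$. Averaging Lemma~\ref{lem:key} over the choices within the pairs gives
\[
\Pr[f_t\text{ agrees with }f\text{ on }Z \mid Z]\;\le\;\prod_{i=1}^m\E\Big[(\sqrt\alpha)^{\indic{f(x_i)\ne f^*(x_i)}}\;\Big|\;Z\Big]\;\le\;\rho^{K(f)},
\]
because a pair with zero, one or two mistakes contributes the factor $1$, $\rho$ or $\sqrt\alpha\le\rho^2$, respectively. Multiply by $\rho^{-K(f)}$ and sum over one representative $f$ of each labeling of $Z$. By Lemma~\ref{lem:sauer},
\[
\E\big[\rho^{-K(f_t)}\;\big|\;Z\big]\le(e+2em/d)^d .
\]
Averaging over $Z$ and applying Jensen's inequality, we get $\E[K(f_t)]\ln(1/\rho)\le d\ln(e+2em/d)$. The theorem follows, since $\ln(1/\rho)\ge1-\rho=(1-\sqrt\alpha)/2\ge(1-\alpha)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Call $i\le m$ a \emph{test} for a hypothesis $h$ if $h(x_i)=g_i(x_i)\ne f^*(x_i)$, and say that the test is \emph{passed} if $b_i=1$.

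(a) \emph{$f_t$ passes all its tests.} At a test with $b_i=0$ we would have $y_i=f^*(x_i)\neq g_i(x_i)=f_t(x_i)$, which is a correction that $f_t$ does not fit.

(b) \emph{At least half of the mistakes of $f_t$ on the inputs are tests.} At each mistake, exactly one of $f_t$ and $f^*$ fits the label, and elsewhere they agree. Since $f^*\in F_t$, the minimizer $f_t$ fits the label in at least half of its mistakes. Such a label is wrong, so it came from $g_i$, and $i$ is a test.

(c) \emph{The event $P_j$ that $f$ has at least $j$ tests and passes the first $j$ has probability at most $\alpha^j$.} The event that $P_{j-1}$ holds and the $j$th test occurs at index $i$ is determined by $b_1,\ldots,b_{i-1}$, so it is independent of $b_i$. Summing over $i$ gives $\Pr[P_j]\le\alpha\Pr[P_{j-1}]$.

If $f_t$ agrees with $f$ on the inputs, the two have the same mistakes and the same tests. Then $P_{\lceil k/2\rceil}$ holds by (a) and (b), and (c) gives the bound.
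\end{proof}

\paragraph{Discussion.}
Unconstrained ERM also satisfies (b). It lacks only (a), and Appendix~\ref{sec:hardness} recalls how this makes it fail.

The constraint has a statistical meaning. For $0<\alpha<1$, the likelihood of $f$ on the contaminated rounds is zero if $f$ violates a correction, and is otherwise proportional to $\alpha^r$, where $r$ is the number of labels that $f$ does not fit. Apart from its treatment of round $0$, Algorithm~\ref{alg:cerm} is thus maximum likelihood for all such $\alpha$ at once. In this light Lemma~\ref{lem:key} is an adaptive form of the classical Bhattacharyya bound (see \citealp{kailath1967}).

\subsection{Removing the Logarithm}

The proof of~\eqref{eq:goal} is complete. However, our logarithm is of $nt/d$, while the proof of \citet{amin2026} hides only logarithms of $(1-\alpha)nt/d$. The difference can matter when $\alpha$ is extremely close to $1$, so we show that the square-root rate needs no logarithm at all.

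\begin{theorem}\label{thm:nolog}
There is an absolute constant $C$ such that, for every $\alpha\in[0,1)$, $n\ge1$ and $t\ge0$, Algorithm~\ref{alg:cerm} satisfies $\E[L(f_t)]\le C\sqrt{d/((1-\alpha)m)}$.
\end{theorem}

We use the uniform convergence theorem for i.i.d.\ samples \citep[Theorem~8.3.23]{vershynin2018}. Applied to the mistake sets of $F$, which also have VC dimension $d$, it says that for an absolute constant $C_0$,
\begin{equation}\label{eq:uc}
\E\,\sup_{f\in F}\Big|L(f)-\frac1m\sum_{i=1}^m\indic{f(x_i)\ne f^*(x_i)}\Big|\le C_0\sqrt{d/m}.
\end{equation}
The idea is to count tests only on a sparse random set of examples, chosen by the trick of \citet{vonneumann1951} for making a biased coin fair.

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Let $u=(1-\alpha)m/d$. We may assume $u\ge1$, as the claim is trivial otherwise. Fix the inputs and let $T$ be the set of tests of $f_t$. Draw an independent copy $b'_1,\ldots,b'_m$ of the coins, and let $I=\{i:b_i\ne b'_i\}$, so that $\E|I|\le2(1-\alpha)m$. By (a), an index $i\in T$ lies in $I$ exactly when $b'_i=0$. Hence $\E|T\cap I|=(1-\alpha)\E|T|$.

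Given $I$, the coins $b_i$ are still independent, and those in $I$ are fair. By the argument for (c), counting only tests in $I$, a fixed labeling of $(x_i)_{i\in I}$ has at least $j$ tests and passes the first $j$ with probability at most $2^{-j}$. The class $F$ induces at most $N=(e+e|I|/d)^d$ such labelings, so (a) and a union bound give
\[
\E\big[|T\cap I|\;\big|\;I\big]\le\sum_{j\ge1}\min\{1,N2^{-j}\}\le\log_2N+2 .
\]
By Jensen's inequality, $(1-\alpha)\E|T|\le d\log_2(e+2eu)+2$. By (b), $f_t$ makes at most $2|T|$ mistakes on the inputs. Averaging over the inputs and using~\eqref{eq:uc},
\[
\E[L(f_t)]\le\frac{2\log_2(e+2eu)+4}{u}+C_0\sqrt{\frac dm}=O\Big(\frac1{\sqrt u}\Big).\qedhere
\]
\end{proof}

\section{Conclusion}

One constraint repairs ERM under recursive contamination, and the classical proof for clean data then goes through with a factor of $\sqrt\alpha$ per mistake. The model may be retrained in every round on everything collected so far.

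The argument relies on corrections being true labels. It would be interesting to find an equally direct analysis when the natural labels are themselves noisy, or a proof of the exact minimax rate that does not freeze the model.

\appendix

\section{Hardness Without the Constraint}\label{sec:hardness}

For completeness we prove the companion lower bound of \citet[Theorem~5]{amin2026}, which is not used above. The idea, a rare point and a biased random walk, is theirs. We apply it to a simpler class and allow any tie-breaking rule. Let $c^*_\alpha$ be the probability that ones outnumber zeros in every nonempty prefix of an infinite i.i.d.\ $\mathrm{Bernoulli}(\alpha)$ sequence. By the gambler's ruin formula, $c^*_\alpha=2\alpha-1$ for $\alpha>1/2$.

\begin{proposition}
For all $n,d\ge2$ there are a distribution $D$ and a class $F$ of VC dimension $d$ such that unconstrained ERM, with any tie-breaking rule, has $\liminf_{t\to\infty}\E[L(f_t)]\ge c^*_\alpha/(8n)$ for some $f^*\in F$.
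\end{proposition}

\begin{proof}
Let $F$ consist of all binary functions on $\{1,\ldots,d\}$, so that ERM takes a majority vote at each point. Let $D(1)=1/n$ and $D(2)=1-1/n$. Let $f^*(1)$ be a fair bit, and let $f^*$ be zero elsewhere. The first round $\tau$ in which the point $1$ appears is finite almost surely, and $\Pr[\tau\ge1]=(1-1/n)^n\ge1/4$. Given $\tau\ge1$, the model $f_{\tau-1}$ is independent of $f^*(1)$, so it is wrong at $1$ with probability $1/2$.

The coins attached to the successive appearances of the point $1$ are independent of these events. With probability $c^*_\alpha$, ones outnumber zeros in every nonempty prefix of them. When all three events occur, induction on $t\ge\tau$ shows that the wrong label has a strict majority at $1$, so $f_t$ is wrong there. Thus, for one of the two values of $f^*(1)$, with probability at least $c^*_\alpha/8$ we have $L(f_t)\ge1/n$ for all large $t$. Fatou's lemma completes the proof.
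\end{proof}

\end{document}
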